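# A Direct Proof of the Regularity of Subconvex Sets in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

We give a direct proof of a theorem of J.-P. Penot: if a closed subset of an Asplund space is subconvex or metrically subconvex at a point, for a subdifferential larger than the Fréchet one, then its Fréchet, limiting and Clarke normal cones agree at that point, and so do the three subdifferentials of its distance function. The proof applies Ekeland's principle twice and the fuzzy minimization rule once. It needs no representation of Clarke's objects by limiting ones, no mean value theorem, no weak\* compactness and no appeal to the Krein–Šmulian theorem.

*Keywords:* Asplund space, Clarke tangent cone, error bound, normal cone, subconvexity.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 52A01.

## 1. Introduction

A normal to a convex set is nonpositive on every chord leaving its base point. Subconvexity allows an error in this inequality, provided the error becomes uniformly small near a given point. The notion is studied by Penot [14]. It is close to the subsmoothness of Aussel, Daniilidis and Thibault [1], to the super-regularity of Lewis, Luke and Malick [8] and to the Fréchet sets of Azé [2]; see also the survey [16].

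The leading question of [14] is how far the choice of a subdifferential matters. Its main answer, [14, Thm. 2.10], is that the usual normal cones to a closed subset of an Asplund space agree at a point of subconvexity. The difficulty is that the hypothesis may control only Fréchet normals, while the conclusion concerns Clarke normals. The proof in [14] bridges this gap in the dual space, by combining the representation theorems of Mordukhovich and Shao [11] with the Krein–Šmulian theorem.

We prove the whole of that result (Theorem 2.5 below) by two estimates in the space itself. Place the point at the origin, and let $p$ be the Clarke directional derivative of the distance function there. The Clarke tangent cone $T$ is the zero set of $p$. We show that

$$p(w)=o(\|w\|)\ \text{ as } w\to0 \text{ in the set},\qquad\qquad d_T\le 2p .$$

So the set lies within $o(\|w\|)$ of $T$, and every functional that is nonpositive on $T$ is a Fréchet normal.

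Section 2 contains the proof. The two general results it quotes, labelled (E) and (T), are stated in the appendix. A comparison with earlier work, including the origin of the ideas we borrow, closes the paper.

## 2. Subconvex sets

Throughout, $E$ is a closed subset of a real Banach space $X$, with distance function $d_E$ and indicator function $\iota_E$, and $\overline x\in E$. We write $B(x,\delta)$ for an open ball and $B_{X^*}$ for the closed dual unit ball.

The Fréchet subdifferential $\partial_Ff(x)$ is the set of $x^*\in X^*$ such that $\langle x^*,v-x\rangle\le f(v)-f(x)+o(\|v-x\|)$ as $v\to x$, and $N_F(E,x):=\partial_F\iota_E(x)$. The limiting cone $N_L(E,\overline x)$ consists of the weak\* limits of sequences $x_n^*\in N_F(E,x_n)$ with $x_n\to\overline x$ in $E$. Likewise, $\partial_Ld_E(\overline x)$ consists of the weak\* limits of sequences $x_n^*\in\partial_Fd_E(x_n)$ with $x_n\to\overline x$ in $X$.

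Clarke's objects are defined as in [4], by means of

$$p(v):=\limsup_{x\to\overline x,\ t\to0_+}\frac{d_E(x+tv)-d_E(x)}{t}.$$

One sets $\partial_Cd_E(\overline x):=\{x^*:x^*\le p\}$, $T:=p^{-1}(0)$ and $N_C(E,\overline x):=\{x^*:x^*\le0\text{ on }T\}$. Directly from its definition, $p$ is positively homogeneous, is Lipschitzian with rate $1$, and satisfies

$$0\le\limsup_{t\to0_+}\ t^{-1}d_E(\overline x+tv)\le p(v)\le\|v\|.\tag{1}$$

For a general subdifferential $\partial$ we put $N_\partial(E,x):=\partial\iota_E(x)$. We say that $\partial$ is *larger than* $\partial_F$ if $\partial_Ff(x)\subset\partial f(x)$ always holds. No other property of $\partial$ will be needed.

**Definition 2.1.** ([14]) The set $E$ is *$\partial$-subconvex* at $\overline x$ if to each $\varepsilon>0$ there corresponds $\delta>0$ such that

$$\langle x^*,w-x\rangle\le\varepsilon\|x^*\|\,\|w-x\|\qquad\text{for } x,w\in E\cap B(\overline x,\delta),\ x^*\in N_\partial(E,x).\tag{2}$$

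It is *$\partial$-metrically subconvex* at $\overline x$ if the same holds for $x^*\in\partial d_E(x)$, with right-hand side $\varepsilon\|w-x\|$.

The following classical fact links the two notions.

**Lemma 2.2.** *For all $x\in E$ one has $N_F(E,x)\cap B_{X^*}\subset\partial_Fd_E(x)$.*

**Proof.** Let $x^*\in N_F(E,x)\cap B_{X^*}$ and $\varepsilon>0$. In computing $d_E(v)$ it suffices to use the points $w\in E$ with $\|v-w\|\le\|v-x\|$. They satisfy $\|w-x\|\le2\|v-x\|$, so that, for $v$ close to $x$,

$$\langle x^*,v-x\rangle\le\|v-w\|+\langle x^*,w-x\rangle\le\|v-w\|+2\varepsilon\|v-x\|.$$

Take the infimum over these $w$. □

From now on we translate $E$ so that $\overline x=0$. The first estimate comes from projecting a point of a chord approximately onto $E$.

**Proposition 2.3.** *If $X$ is an Asplund space and $E$ is $\partial_F$-subconvex at $0$, then $p(w)=o(\|w\|)$ as $w\to0$ in $E$.*

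**Proof.** Given $\varepsilon>0$, take $\delta$ as in (2) with $\partial=\partial_F$. We first show that

$$d_E((1-t)x+tw)\le9\varepsilon t\|w-x\|\qquad\text{for } x,w\in E\cap B(0,\delta/3),\ t\in[0,1].\tag{3}$$

Put $y:=(1-t)x+tw$ and $r:=\|w-x\|$. Apply Ekeland's principle (E) to $2\|\cdot-y\|$ on $E$, starting from $x$. It gives $z\in E$ which satisfies $2\|z-y\|+\|z-x\|\le2tr$ and minimizes over $E$ the function

$$h:=2\|\cdot-y\|+\|\cdot-z\|.$$

In particular $\|x-z\|\le2tr$ and $\|w-z\|\le(1-t)r+tr=r<2\delta/3$, so that $z\in B(0,\delta)$.

The function $h$ is convex and Lipschitzian with rate $3$. Rule (T) gives $z_n\to z$ in $E$, $y_n\to z$ in $X$, $z_n^*\in N_F(E,z_n)$ and subgradients $y_n^*$ of $h$ at $y_n$ with $\|y_n^*+z_n^*\|\to0$. Since $\|y_n^*\|\le3$ and $h(y_n)-h(y)\le\langle-y_n^*,y-y_n\rangle$, we get $\limsup_n\|z_n^*\|\le3$ and

$$\|y-z\|=h(z)-h(y)\le\liminf_n\,\langle z_n^*,y-z_n\rangle .$$

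Now $y-z_n=(1-t)(x-z_n)+t(w-z_n)$, and $z_n\in B(0,\delta)$ for large $n$. Hence (2) yields

$$\langle z_n^*,y-z_n\rangle\le\varepsilon\|z_n^*\|\big((1-t)\|x-z_n\|+t\|w-z_n\|\big).$$

In the limit, $d_E(y)\le\|y-z\|\le3\varepsilon(2tr+tr)$, which is (3).

Next fix $w\in E\cap B(0,\delta/3)$, and let $x_n\to0$ in $X$ and $t_n\to0_+$. Choose $e_n\in E$ with $\|x_n-e_n\|\le d_E(x_n)+t_n^2$; then $e_n\to0$. The points $x_n+t_nw$ and $(1-t_n)e_n+t_nw$ differ by $x_n-e_n+t_ne_n$. So, by (3), for large $n$,

$$d_E(x_n+t_nw)\le d_E(x_n)+t_n^2+t_n\|e_n\|+9\varepsilon t_n\|w-e_n\|.$$

Therefore $p(w)\le9\varepsilon\|w\|$. □

The second estimate is an error bound for $p$. It holds in every Banach space.

**Proposition 2.4.** *If $p(w)=o(\|w\|)$ as $w\to0$ in $E$, then $d_T(v)\le2p(v)$ for all $v\in X$.*

**Proof.** Apply (E) to $2p$ on $X$, starting from $v$. It gives $u\in X$ with $\|u-v\|\le2p(v)$ and

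$$2p(u)\le2p(u')+\|u'-u\|\qquad\text{for all } u'\in X.\tag{4}$$

It remains to check that $u\in T$. Choose $w_n\in E$ with $\|w_n-u/n\|\le d_E(u/n)+1/n^2$. By (1),

$$\limsup_n\|nw_n-u\|\le p(u).$$

In particular $\|w_n\|=O(1/n)$, so the assumption gives $p(nw_n)=np(w_n)\to0$. Taking $u':=nw_n$ in (4) and passing to the limit, we find $2p(u)\le p(u)$. Thus $p(u)=0$. □

**Theorem 2.5.** ([14, Thm. 2.10]) *Let $X$ be an Asplund space, $E\subset X$ a closed set, $\overline x\in E$, and $\partial$ a subdifferential larger than $\partial_F$. If $E$ is either $\partial$-subconvex or $\partial$-metrically subconvex at $\overline x$, then*

$$N_F(E,\overline x)=N_L(E,\overline x)=N_C(E,\overline x),\qquad \partial_Fd_E(\overline x)=\partial_Ld_E(\overline x)=\partial_Cd_E(\overline x).$$

*Moreover $E$ is F-soft at $\overline x$: every weak\* cluster point of a bounded sequence $x_n^*\in N_F(E,x_n)$, with $x_n\to\overline x$ in $E$, lies in $N_F(E,\overline x)$. In the $\partial$-subconvex case one also has $N_\partial(E,\overline x)=N_F(E,\overline x)$.*

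**Proof.** We keep $\overline x=0$. Either hypothesis makes $E$ $\partial_F$-subconvex at $0$. For the first, use $N_F\subset N_\partial$. For the second, apply Lemma 2.2 to Fréchet normals of norm one. So Propositions 2.3 and 2.4 apply, and every $x^*\in N_C(E,0)$ satisfies

$$\langle x^*,w\rangle\le\|x^*\|\,d_T(w)\le2\|x^*\|\,p(w)=o(\|w\|)\qquad\text{as } w\to0\text{ in }E.$$

This says that $N_C(E,0)\subset N_F(E,0)$. By (1) and Lemma 2.2 it follows that

$$\partial_Cd_E(0)\subset N_C(E,0)\cap B_{X^*}\subset N_F(E,0)\cap B_{X^*}\subset\partial_Fd_E(0).$$

The opposite inclusions hold for any set and come from the definitions. Constant sequences give $N_F\subset N_L$ and $\partial_Fd_E\subset\partial_Ld_E$. Let $x_n\to0$, $x_n^*\in\partial_Fd_E(x_n)$ and $v\in X$. There are $t_n\in\,]0,1/n[$ with

$$\langle x_n^*,v\rangle\le t_n^{-1}\big(d_E(x_n+t_nv)-d_E(x_n)\big)+1/n .$$

Hence every weak\* cluster point of $(x_n^*)$ is majorized by $p$. In particular $\partial_Ld_E(0)\subset\partial_Cd_E(0)$.

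If instead $x_n\to0$ in $E$ and $x_n^*\in N_F(E,x_n)$ is bounded in norm by $c>0$, Lemma 2.2 lets us apply this to $(x_n^*/c)$. The weak\* cluster points of $(x_n^*)$ thus lie in $c\,\partial_Cd_E(0)\subset N_C(E,0)$. Since weak\* convergent sequences are bounded, $N_L(E,0)\subset N_C(E,0)$. Both chains of equalities and softness follow.

Finally, in the $\partial$-subconvex case, (2) with $x=0$ gives $N_\partial(E,0)\subset N_F(E,0)$, and the reverse inclusion is assumed. □

The choice $\partial=\partial_F$ gives [14, Cor. 2.11].

## 3. Appendix: the two quoted results

**(E) Ekeland's principle** ([5]). *Let $S$ be a closed subset of a Banach space, let $f:S\to\mathbb R_+$ be continuous and let $a\in S$. There exists $b\in S$ which satisfies $f(b)+\|b-a\|\le f(a)$ and minimizes $f+\|\cdot-b\|$ over $S$.*

**(T) The fuzzy minimization rule** (Fabian [6]; see [10, Thm. 2.33]). *Let $E$ be a closed subset of an Asplund space $X$, and let $z\in E$ minimize over $E$ a convex Lipschitzian function $h:X\to\mathbb R$. There exist $z_n\to z$ in $E$, $y_n\to z$ in $X$, $z_n^*\in N_F(E,z_n)$ and subgradients $y_n^*$ of $h$ at $y_n$, in the sense of convex analysis, such that $\|y_n^*+z_n^*\|\to0$.*

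Rule (T) is a special case of the trustworthiness of $\partial_F$, the standard variational characterization of Asplund spaces. It involves neither subconvexity nor limiting or Clarke objects, and it is our only use of the Asplund property.

## 4. Conclusion

The regularity of a subconvex set reduces to two short estimates. Subconvexity keeps chords close to the set, so that their directions are almost tangent in Clarke's sense. Completeness then moves an almost tangent direction to a nearby tangent one. The weak\* closedness of $N_F(E,\overline x)$, which must be established beforehand in the dual approach, is here a consequence, since this cone turns out to be a polar cone.

### Comparison with earlier work

The theorem is Penot's. According to the account in [14], the equality $N_F=N_C$ for subconvex sets appears in [2, Prop. 3.2]. By the same account, [16, Lemma 5.15, Prop. 7.7] gives regularity in arbitrary Banach spaces when the hypothesis is imposed on Clarke's objects themselves.

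The printed proof in [14] is brief because it rests on three substantial results:

1. The sets $N_C(E,\overline x)$ and $\partial_Cd_E(\overline x)$ are the weak\* closed convex hulls of their limiting counterparts ([11], [13, Thm. 6.10]).
2. Limiting subgradients of $d_E$ can be reached from base points lying in $E$ ([1], [13, Lemma 6.7]).
3. The Fréchet normal cone at a point of subconvexity is weak\* closed ([14, Thm. 2.9], proved with the Krein–Šmulian theorem).

The standard proofs of the first two already use Ekeland's principle and the fuzzy rule. The first also goes through an approximate mean value theorem and the weak\* sequential compactness of the dual ball. Our simplification concerns the complete argument: from the same two starting points, Propositions 2.3 and 2.4 replace all three results and settle both halves of the theorem together.

Several ingredients are borrowed. Inequality (3) is a form of the intrinsic approximate convexity of Ngai and Penot [12]. Its links with conditions on normals are studied in [12] and [16], and we do not claim it as new. The construction of $z_n^*$ is a crude version of the approximate projection theorems of Li, Ng and Zheng [9] and of Zheng and Ng [17]. The passage from $x_n$ to $e_n$ is a classical device [4, Section 2.4]. Obtaining an error bound from Ekeland's principle is Ioffe's method [7]. Relations between $p$ and the distance to tangent cones are examined by Burke, Ferris and Qian [3], and the estimate $d_T(w)=o(\|w\|)$ is the near convexity of Shapiro and Al-Khayyal [15], written for Clarke's cone.

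What we have not found in earlier work is Proposition 2.4, which applies the error bound method to $p$ itself, and the resulting proof of the theorem.

## References

[1] D. Aussel, A. Daniilidis, L. Thibault: *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. 357 (2005) 1275–1301.

[2] D. Azé: *Inner conditions for error bounds and metric subregularity of multifunctions*, preprint (2017); corrected in *Characterizations for existence of multipliers in mathematical programming in Banach spaces*, preprint (2020).

[3] J. V. Burke, M. C. Ferris, M. Qian: *On the Clarke subdifferential of the distance function of a closed set*, J. Math. Anal. Appl. 166 (1992) 199–213.

[4] F. H. Clarke: *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia (1990).

[5] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. 47 (1974) 324–353.

[6] M. Fabian: *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

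[7] A. D. Ioffe: *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc. 251 (1979) 61–69.

[8] A. S. Lewis, D. R. Luke, J. Malick: *Local linear convergence for alternating and averaged nonconvex projections*, Found. Comput. Math. 9 (2009) 485–513.

[9] G. Li, K. F. Ng, X. Y. Zheng: *Unified approach to some geometric results in variational analysis*, J. Funct. Anal. 248 (2007) 317–343.

[10] B. S. Mordukhovich: *Variational Analysis and Generalized Differentiation I*, Springer (2006).

[11] B. S. Mordukhovich, Y. Shao: *Nonsmooth sequential analysis in Asplund spaces*, Trans. Amer. Math. Soc. 348 (1996) 1235–1280.

[12] H. V. Ngai, J.-P. Penot: *Approximately convex sets*, J. Nonlinear Convex Anal. 8 (2007) 337–371.

[13] J.-P. Penot: *Calculus Without Derivatives*, Graduate Texts in Mathematics 266, Springer, New York (2013).

[14] J.-P. Penot: *Subconvex functions, relations and sets*, J. Convex Analysis 29 (2022) 1225–1250.

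[15] A. Shapiro, F. Al-Khayyal: *First-order conditions for isolated locally optimal solutions*, J. Optim. Theory Appl. 77 (1993) 189–196.

[16] L. Thibault: *Subsmooth functions and sets*, Linear Nonlinear Anal. 4 (2018) 157–269.

[17] X. Y. Zheng, K. F. Ng: *Linear regularity for a collection of subsmooth sets in Banach spaces*, SIAM J. Optim. 19 (2008) 62–76.
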